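# EXACT BOOSTING OF THE PROXIMAL DIFFERENCE-OF-CONVEX ALGORITHM: COMPLEXITY BOUNDS AND TRIPOD PACKINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the boosted proximal difference-of-convex algorithm of Hu, Dong and Qin for minimizing $f+g-h$, with backtracking replaced by global minimization along the search ray. We assume that $g$ is a convex quadratic, possibly zero, and that the initial sublevel set has bounded diameter. The known bound on the number of iterations needed to reach a proximal step shorter than $\varepsilon$ has order $\varepsilon^{-2}$. In the plane, we improve it to $O(\varepsilon^{-3/2}\log^{9/2}(1/\varepsilon))$, and we construct problems that need $\Omega(\varepsilon^{-1.41})$ iterations. We also prove that any reduction of the exponent $3/2$ would give a power saving in Stein's tripod packing problem. In dimension three, the bound $\varepsilon^{-2}$ can be improved by at most a squared logarithm, and from dimension four on it is sharp. The same bounds hold for steepest descent with global line search on functions with Lipschitz gradient and bounded initial sublevel set.

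**Keywords.** Boosted proximal difference-of-convex algorithm; Exact line search; Iteration complexity; Steepest descent; Tripod packing.

**2020 Mathematics Subject Classification.** 90C26, 90C60, 65K05, 05B40.

## 1. Introduction

Consider the difference-of-convex (DC) program

$$\min_{x\in\mathbb R^n}F(x):=f(x)+g(x)-h(x),\tag{1.1}$$

where $f,g,h:\mathbb R^n\to\mathbb R$ are convex and $\nabla f$ is $L$-Lipschitz. Given $x^k$ and $\xi^k\in\partial h(x^k)$, the proximal DC algorithm (pDCA) of Gotoh et al. [1] moves to

$$y^k=\operatorname*{arg\,min}_{x\in\mathbb R^n}\Big\{g(x)+\langle\nabla f(x^k)-\xi^k,x\rangle+\frac L2\|x-x^k\|^2\Big\}.\tag{1.2}$$

Following Aragón Artacho et al. [2, 3], Hu, Dong and Qin [4] added a backtracking search from $y^k$ in the direction $d_k:=y^k-x^k$. In their experiments, the resulting boosted algorithm (BpDCA) takes five to six times fewer iterations than the pDCA. However, without a Kurdyka–Łojasiewicz inequality, their analysis [4, Theorem 3.1] gives the same estimate for both methods:

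$$\frac L2\sum_k\|d_k\|^2\le F(x^0)-\inf F.\tag{1.3}$$

Thus $\|d_k\|<\varepsilon$ occurs within $O(\varepsilon^{-2})$ iterations. The exponent $2$ is sharp for the DC algorithm [5, 6]. Abbaszadehpeivasti et al. [7] proved that, for smooth and strongly convex components, boosting improves the constant in such a bound.

We ask whether the line search can improve the exponent if it is carried out perfectly, that is, if $F$ is minimized over the whole ray. Exact searches along DC directions appear in [8, 9]. When $g=0$ and $h$ is smooth, the method is Cauchy's steepest descent. Cartis et al. [10] (see also [11]) showed by a planar example that this method can need essentially $\varepsilon^{-2}$ iterations, but their iterates are unbounded. Gratton et al. [12] obtained the bound $o(\varepsilon^{-2})$ for each fixed function, and asked whether it can be refined for specific methods.

In this paper, we fix the dimension and a bound $D$ on the diameter of the initial sublevel set, and we take $g$ to be quadratic. Let $N_n(\kappa)$ be the worst-case number of iterations in $\mathbb R^n$, where $\kappa=D/\varepsilon$ if $g=0$ (see Definition 3.1). The argument behind (1.3) gives $N_n(\kappa)\le\kappa^2$. We prove that, for large $\kappa$,

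$$\begin{aligned}
c\,\kappa^{1.41}&\le N_2(\kappa)\le C\kappa^{3/2}\log^{9/2}\kappa,\\
c\,\kappa^2/\log^2\kappa&\le N_3(\kappa)\le\kappa^2,\\
c\,\kappa^2&\le N_n(\kappa)\le\kappa^2\qquad(n\ge4).
\end{aligned}$$

Hence exact boosting lowers the exponent in the plane and in no higher dimension. The examples have $g=0$ and satisfy Assumptions 1–3 of [4].

We do not determine the planar exponent, but we identify an obstacle to lowering the upper bound. Let $\omega$ be the growth exponent in Stein's tripod packing problem [13, 14]. The best bounds known to us are $1.546\le\omega\le2$, the lower one being due to Gowers and Long [15]. We show that the planar exponent is at least $(4\omega+1)/(2\omega+2)$. Therefore either $3/2$ is the exact exponent, or $\omega<2$.

We count iterations, each of which contains a global one-dimensional minimization. This differs from counting function and gradient evaluations, as is done in fixed dimension in [16, 17, 18].

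Section 2 collects notation and two known results. Section 3 states the algorithm and proves the planar upper bound. Section 4 constructs the examples.

## 2. Preliminaries

We write $[m]=\{1,\dots,m\}$, and $\mathbb B(x,r)$ denotes a closed Euclidean ball. The letters $c,C$ stand for positive absolute constants whose values may change. A subscript indicates dependence on a parameter.

A *path* is a sequence $x^0,\dots,x^N$ in which consecutive points are distinct. Its $k$th *move* is the directed segment from $x^k$ to $x^{k+1}$, and the *ray* of this move is

$$\ell_k:=\{x^k+s(x^{k+1}-x^k):s\ge0\}.$$

In the plane, east and north are the positive coordinate directions.

**Definition 2.1.** A set $\mathcal T\subset[m]^3$ is a *tripod packing* if, of any two distinct triples in $\mathcal T$, one is strictly smaller than the other in at least two coordinates. Let $T(m)$ be the largest size of such a set, and put

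$$\omega:=\limsup_{m\to\infty}\frac{\log T(m)}{\log m}.$$

These sets are called 2-comparable in [15]. No two triples agree in two coordinates, so $\omega\le2$.

**Lemma 2.1.** [15] *One has $\omega\ge1.546$.*

The next lemma is a case of the regularization of Lasry and Lions [19].

**Lemma 2.2.** *Let $\Phi_0:\mathbb R^n\to\mathbb R$ be such that $\Phi_0-\frac1{16}\|\cdot\|^2$ is concave. Then*

$$\Phi(x):=\sup_z\Big\{\Phi_0(z)-\frac18\|x-z\|^2\Big\}$$

*satisfies $\Phi\ge\Phi_0$ and has a $\frac14$-Lipschitz gradient.*

*Proof.* The supremum is finite, and $z=x$ gives $\Phi\ge\Phi_0$. The function $\Phi+\frac18\|\cdot\|^2$ is a supremum of affine functions, so it is convex. The function

$$\Phi(x)-\tfrac18\|x\|^2=\sup_z\big\{\Phi_0(z)-\tfrac1{16}\|z\|^2-\tfrac1{16}\|z-2x\|^2\big\}$$

is a partial supremum of a jointly concave function, so it is concave. Together, these properties are equivalent to the $\frac14$-Lipschitz continuity of $\nabla\Phi$. □

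## 3. The Exactly Boosted Proximal DC Algorithm

### 3.1. Algorithm

We work under the following hypotheses.

**Assumption 1.** The functions $f,h:\mathbb R^n\to\mathbb R$ are convex, and $\nabla f$ is $L$-Lipschitz with $L>0$.

**Assumption 2.** The function $g$ is a convex polynomial of degree at most two.

**Assumption 3.** The set $\{x:F(x)\le F(x^0)\}$ has diameter at most $D<\infty$.

**Algorithm 1** (BpDCA with exact boosting). Given $x^0$, repeat for $k=0,1,2,\dots$:

1. Choose $\xi^k\in\partial h(x^k)$ and compute $y^k$ from (1.2).
2. Put $d_k=y^k-x^k$, and stop if $d_k=0$.
3. Choose $\lambda_k\in\operatorname*{arg\,min}_{\lambda\ge0}F(y^k+\lambda d_k)$.
4. Put $x^{k+1}=y^k+\lambda_kd_k$.

Since $F(y^k)\le F(x^k)$, the minimum in Step 3 exists by Assumption 3.

**Definition 3.1.** Consider all problems in $\mathbb R^n$ satisfying Assumptions 1–3, and all $\varepsilon>0$, such that

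$$\sqrt{1+\|\nabla^2g\|/L}\;\frac D\varepsilon\le\kappa.$$

We denote by $N_n(\kappa)$ the supremum of those $N$ for which a run of Algorithm 1 on such a problem has $\|d_k\|\ge\varepsilon$ for $0\le k<N$.

**Remark 3.1.** (i) It suffices to consider $g=0$, $L=\varepsilon=1$ and $D=\kappa$. Indeed, put $G=I+\nabla^2g/L$. Up to a constant, the objective in (1.2) equals

$$\langle\nabla(f+g)(x^k)-\xi^k,x\rangle+\frac L2\|G^{1/2}(x-x^k)\|^2.$$

In the variable $G^{1/2}x$, the function $f+g$ is convex with $L$-Lipschitz gradient, so it can take the place of $f$. This substitution does not shorten $d_k$, and it multiplies $D$ by at most $\|G\|^{1/2}$. It remains to rescale the variable and the objective.

(ii) If $\nabla F$ is $L_0$-Lipschitz, one may take $f=L_0\|\cdot\|^2$, $g=0$, $h=f-F$ and $L=2L_0$. Then $d_k=-\nabla F(x^k)/(2L_0)$. By Proposition 3.1(i) below, Algorithm 1 is steepest descent with global line search. All examples in Section 4 have this form. Thus our upper and lower bounds apply to steepest descent with the stopping test $\|\nabla F(x^k)\|<\eta$, where $\kappa=2L_0D/\eta$.

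### 3.2. Geometry of the iterates

For the rest of this section, we use the normalization of Remark 3.1(i) and fix a run with $\|d_k\|\ge1$ for $k<N$. Put

$$t_k:=\sum_{l<k}\|d_l\|^2.$$

The following proposition shows that later iterations must keep away from every ray already searched.

**Proposition 3.1.** *The following statements hold.*

(i) *For $k<N$, the point $x^{k+1}$ minimizes $F$ on $\ell_k$, and $F(x^{k+1})\le F(x^k)-\frac12\|d_k\|^2$.*

(ii) *$N\le t_N\le\kappa^2$. In particular, $N_n(\kappa)\le\kappa^2$.*

(iii) *$\langle d_{k+1},d_k\rangle=0$ for $k+1<N$.*

(iv) *For $k<j<N$, one has $\operatorname{dist}(y^j,\ell_k)^2\ge t_{j+1}-t_{k+1}$, and hence*

$$\operatorname{dist}(x^j,\ell_k)\ge\sqrt{t_{j+1}-t_{k+1}}-\|d_j\|.\tag{3.1}$$

*Proof.* We have $d_k=\xi^k-\nabla f(x^k)$. The descent lemma for $f$ and the convexity of $h$ give, for all $z$,

$$\begin{aligned}
F(z)&\le F(x^k)-\langle d_k,z-x^k\rangle+\tfrac12\|z-x^k\|^2\\
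&=F(x^k)-\tfrac12\|d_k\|^2+\tfrac12\|z-y^k\|^2.
\end{aligned}\tag{3.2}$$

(i) Taking $z=y^k$ gives the decrease. Since $F-\frac12\|\cdot\|^2$ is concave, so is

$$s\mapsto F(x^k+sd_k)-\tfrac12(1-s)^2\|d_k\|^2.$$

By (3.2), this function is maximal at $s=0$, so it is nonincreasing for $s\ge0$. Hence $F$ strictly decreases along the segment from $x^k$ to $y^k$, and Step 3 minimizes $F$ on all of $\ell_k$.

(ii) Inequality (3.2) also holds with a global minimizer $x^*$ in place of $x^k$, and its linear term must then vanish. Therefore $F(x^0)-F(x^*)\le\kappa^2/2$. Now sum the inequalities in (i).

(iii) For small $|s|$, the point $x^{k+1}+sd_k$ lies on $\ell_k$. By (i) and (3.2) at the index $k+1$,

$$0\le-s\langle d_{k+1},d_k\rangle+\tfrac12s^2\|d_k\|^2.$$

Both signs of $s$ are allowed, so the inner product is zero.

(iv) For $z\in\ell_k$, part (i) and (3.2) at the index $j$ yield

$$F(x^{k+1})\le F(z)\le F(x^{k+1})-\tfrac12(t_{j+1}-t_{k+1})+\tfrac12\|z-y^j\|^2.\qquad\square$$

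**Remark 3.2.** Suppose that $n=2$ and that Step 3 minimizes over all real $\lambda$. Then (iv) holds for whole lines. By (iii), these lines have only two directions, and by (iv), parallel ones are more than one unit apart. Hence $N\le2\kappa+2$. Theorem 4.1 will show that the restriction $\lambda\ge0$ costs a power of $\kappa$.

### 3.3. Complexity in the plane

The idea of the next proof is that a long bounded path must often turn back. Along a horizontal line, later eastward moves lie further west, and later westward moves lie further east. We use these opposite orders to bound the number of returns.

**Theorem 3.1.** *For $\kappa\ge2$, one has $N_2(\kappa)\le C\kappa^{3/2}\log^{9/2}\kappa$.*

*Proof.* After an isometry, the iterates lie in $[0,\kappa]^2$ and the moves are alternately horizontal and vertical. Each move has length at least one.

*Step 1. Corners of one type.* We have $1\le\|d_k\|\le\kappa$. Thus any $\lfloor\log_2\kappa\rfloor+1$ consecutive indices in $[N-1]$ include an index $p$ with

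$$\|d_p\|\le2\|d_{p-1}\|.\tag{3.3}$$

Classify these indices by their parity and by the directions of $d_{p-1}$ and $d_p$. Let $P$ be a largest class. Then

$$N\le C(|P|+1)\log\kappa.\tag{3.4}$$

After reflections, for each $p\in P$, the half-lines going east and north from $x^p$ are contained in $\ell_{p-1}\cup\ell_p$.

If $p<p'$ belong to $P$, then $p'\ge p+2$. By (3.1) and (3.3),

$$\operatorname{dist}(x^{p'},\ell_{p-1}\cup\ell_p)\ge\sqrt{\|d_{p'-1}\|^2+\|d_{p'}\|^2}-\|d_{p'}\|\ge\sqrt5-2>\tfrac15.\tag{3.5}$$

Call an integer interval $[i,j]$, with $i<j$ in $P$, a *loop* if

$$x_1^j\le x_1^i+\tfrac15\quad\text{and}\quad x_2^j\le x_2^i+\tfrac15.$$

Its *duration* is $t_j-t_i$. We identify the loop with the polygonal path through $x^i,\dots,x^j$. By (3.5), if $x^p$ and $x^{p'}$ differ by at most $1/5$ in some coordinate, then $[p,p']$ is a loop. Consequently, at most $5\kappa+1$ elements of $P$ belong to no loop. For every other $p\in P$, choose a loop $\Gamma(p)$ of least duration containing $p$.

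*Step 2. Reduction to one scale.* Keep the largest class of indices for which the duration of $\Gamma(p)$ lies in a common range $[M,2M)$, where $M$ is a power of two. Put $\sigma=\sqrt M\in[1,\kappa]$. Cover $[0,\kappa]^2$ by a grid of half-open cells of side $\sigma$, with $r\le2\kappa/\sigma$ rows and $r$ columns. Define the *label* of $p$ by $m(p)=\lfloor t_p/M\rfloor$.

By the pigeonhole principle, we can pass to a subset $P'$ and find integers $A,B\in[r]$ with the following properties. Every $\Gamma(p)$, $p\in P'$, meets between $A$ and $2A-1$ columns and between $B$ and $2B-1$ rows. All labels in $P'$ are congruent modulo $40$. Finally,

$$|P|\le5\kappa+1+C|P'|\log^3\kappa.\tag{3.6}$$

Suppose that a label is carried by $\nu$ elements of $P'$. Then $\nu\le M$. No two of these elements are the endpoints of a loop, since its duration would be less than $M$. Hence the corresponding points differ pairwise by more than $1/5$ in both coordinates, and each row or column contains at most $6\sigma$ of them. We can therefore choose greedily $\lceil\nu/(12\sigma)\rceil\le\sigma$ of them in distinct rows and distinct columns.

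Do this for every label. Let $Q$ be the resulting set and $q=|Q|$, so that

$$|P'|\le12\sigma q.\tag{3.7}$$

We may assume $q>0$. From now on, we identify $p\in Q$ with the point $x^p$.

*Step 3. Two opposite orders.* Let $p,p'\in Q$ with $m(p)<m(p')$, so that $t_{p'}-t_p>39M$. Every index $l$ in either of their loops satisfies $\|d_l\|^2<8M$; for the last index, this follows from (3.3). If $k$ does not exceed the last index of $\Gamma(p)$ and $l\in\Gamma(p')$, then $t_{k+1}<t_p+10M$ and $t_{l+1}>t_{p'}-2M$. By (3.1),

$$\operatorname{dist}(x^l,\ell_k)\ge(\sqrt{27}-\sqrt8)\sigma>2\sigma.\tag{3.8}$$

Let $W(p)$ be the set of cells met by the westward moves of $\Gamma(p)$. We have the following three properties.

(a) The points of $Q$ in one row lie in distinct columns, and their labels strictly decrease from west to east.

(b) If $m(p)<m(p')$, then, in each row, every cell of $W(p')$ is strictly east of every cell of $W(p)$.

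(c) $|W(p)|\ge A/3$.

Property (a) follows by applying (3.8) to the eastward half-line from $x^p$. Property (b) follows by applying it to the ray of a westward move of $\Gamma(p)$ and both endpoints of a westward move of $\Gamma(p')$.

For (c), write $\Gamma(p)=[i,j]$. The loop contains a horizontal move, and its net eastward displacement is at most $1/5$, so it contains a westward move. Moreover, it travels from $x^i$ to its westernmost point, and from its easternmost point to $x^j$. Its westward moves thus cover all its abscissas, except possibly those in $[x_1^i,x_1^j]$. This interval meets at most two columns, so $|W(p)|\ge\max\{1,A-2\}\ge A/3$.

The same properties hold with the two coordinates exchanged and with $B$ in place of $A$.

*Step 4. A large set attached to one row.* Divide the grid into vertical bands of $A$ columns and horizontal bands of $B$ rows, where the last band of each kind may be narrower. Put

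$$a=\Big\lceil\frac{qA}{8r^2}\Big\rceil,\qquad b=\Big\lceil\frac{qB}{8r^2}\Big\rceil.$$

In each intersection of a row with a vertical band, divide the points of $Q$ into *row groups* of exactly $a$ points, leaving fewer than $a$ points over. In total, at most $(a-1)\,2r^2/A<q/4$ points are left over. Form *column groups* of $b$ points in the same way, using columns and horizontal bands. At least $q/2$ points belong to groups of both kinds.

The *span* of a group is the smallest interval of integers containing its labels. After exchanging the coordinates if necessary, at least $q/4$ points have a column group whose span is no longer than that of their row group. Some row $\varrho$ contains at least $q/(4r)$ such points. Let $U$ be the union of their column groups, which are disjoint by (a). Each label occurs at most $\sigma$ times in $Q$, so $U$ has a subset $U'$ with distinct labels such that

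$$|U'|\ge\frac{bq}{4r\sigma}\ge\frac{q^2B}{32r^3\sigma}.\tag{3.9}$$

*Step 5. Counting westward moves.* The set $U'$ lies in one horizontal band. Hence all sets $W(u)$, $u\in U'$, lie in a common set of at most $5B$ rows. Fix one such row $\varrho'$, and let $U''$ consist of those $u\in U'$ for which $W(u)$ meets $\varrho'$. We claim that $U''$ meets at most $C\log\kappa$ vertical bands.

Take every fifth band among those met by $U''$, and choose a point of $U''$ in each. Denote these points by $u_1,\dots,u_s$, from west to east. They are more than $4A$ columns apart, whereas each cell of $W(u_l)$ is fewer than $2A$ columns from $u_l$. Thus (b) gives

$$m(u_1)<\dots<m(u_s).$$

Let $p_l$ be the point of $\varrho$ whose column group contains $u_l$, and let $I_l$ be the span of the row group of $p_l$. By (a), the intervals $I_l$ are disjoint and

$$m(p_1)>\dots>m(p_s).$$

By the choice made in Step 4, $|m(u_l)-m(p_l)|<|I_l|$, where $|I_l|$ denotes cardinality.

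Since these two orders are opposite, the closed intervals with endpoints $m(u_l)$ and $m(p_l)$ intersect pairwise. They therefore have a common point $m_*$, and every element of $I_l$ is at distance less than $2|I_l|$ from $m_*$. By disjointness, for each integer $e\ge0$, at most eight of the $I_l$ satisfy $2^e\le|I_l|<2^{e+1}$. All labels lie in $[0,\kappa^2]$, so $s\le C\log\kappa$. This proves the claim.

It follows that the sets $W(u)$, $u\in U'$, occupy at most $CA\log\kappa$ cells of $\varrho'$. These sets are disjoint by (b). Summing over the rows and using (c), we obtain

$$\frac A3|U'|\le CAB\log\kappa.$$

Together with (3.9), this gives $(\sigma q)^2\le C(\sigma r)^3\log\kappa\le C\kappa^3\log\kappa$. The theorem now follows from (3.4), (3.6) and (3.7). □

## 4. Worst-Case Examples

We first prove a converse to Proposition 3.1, which reduces lower bounds to the construction of paths.

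**Definition 4.1.** A path is *$\delta$-separated* if consecutive moves are orthogonal, every move has length at least $\delta$, and

$$\operatorname{dist}(x^j,\ell_k)\ge\delta\sqrt{j-k}\qquad\text{for }j\ge k+2.$$

**Lemma 4.1.** *Let $n\ge2$. If $\mathbb R^n$ contains a $\delta$-separated path with $N\ge1$ moves and diameter at most $R$, then $N_n(CR/\delta)\ge N$. This is witnessed by a problem with $f=\frac12\|\cdot\|^2$ and $g=0$, for which $h$ is strongly convex, $F$ is coercive, $\nabla F$ is $\frac12$-Lipschitz, and each of the first $N$ line searches has a unique minimizer.*

*Proof.* Rescale so that $\delta=10$. Then $\|x^j-x^k\|\ge10\sqrt{|j-k|}$ for all $j,k$, and the balls $B_k=\mathbb B(x^k,3)$ are disjoint. Define

$$\Phi_0(x)=\min_{0\le j\le N}\Big\{\frac1{16}\operatorname{dist}(x,B_j)^2-j\Big\}.$$

We have $\operatorname{dist}(x,B_j)\ge4\sqrt{j-k}$ if $x\in B_k$ and $j>k$, and also if $x\in\ell_k$ and $j\ge k+2$. Hence $\Phi_0=-k$ on $B_k$ and $\Phi_0\ge-k-1$ on $\ell_k$.

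The function $\Phi_0-\frac1{16}\|\cdot\|^2$ is an infimum of affine functions. Let $\Phi$ be given by Lemma 2.2. For $x\in B_k$ and every $z$, we have $\Phi_0(z)\le\frac1{16}\|z-x\|^2-k$. Therefore

$$\Phi=-k\ \text{ on }B_k,\qquad\Phi\ge-k-1\ \text{ on }\ell_k.$$

Let $u_k$ be the unit direction of the $k$th move, and let $u_N$ be a unit vector orthogonal to $u_{N-1}$. Put

$$\psi_k(x)=\frac1{128}\max\{0,\,4-\|x-x^k-u_k\|^2\}^2,\qquad F=\Phi-\sum_{k=0}^N\psi_k.$$

Each $\psi_k$ is of class $C^1$, is supported in $B_k$, and takes values in $[0,1/8]$. Off one sphere, its Hessian exists and has norm at most $1/4$. Thus $\nabla F$ is $\frac12$-Lipschitz, and $h:=f-F$ is $\frac12$-strongly convex. With $L=1$, the direction at $x^k$ is

$$d_k=-\nabla F(x^k)=\tfrac3{32}u_k.$$

The ray $\ell_k$ misses $B_j$ for $j\ge k+2$, so $F\ge-k-1$ on $\ell_k\setminus B_{k+1}$. On $\ell_k\cap B_{k+1}$, we have $F=-k-1-\psi_{k+1}$, and orthogonality gives

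$$\|x-x^{k+1}-u_{k+1}\|^2=1+\|x-x^{k+1}\|^2.$$

Hence $x^{k+1}$ is the unique minimizer of $F$ on $\ell_k$. It lies beyond $y^k$, so Algorithm 1 follows the path.

Finally, $F\ge\Phi_0-1/8$ and $F(x^0)<0$. Thus $F$ is coercive, and its initial sublevel set lies within distance $3+4\sqrt{N+1}$ of the vertices. Since $R\ge10\sqrt N$, this set has diameter at most $CR$. Take $\varepsilon=3/32$. □

The functions just constructed are designed for the exact rule. Started at $x^0$, the pDCA stays in $B_0$ and converges linearly to a local minimizer. Thus the bounds below are not claimed for other line searches.

### 4.1. The plane

For parallel moves $e,e'$, let $\operatorname{gap}(e,e')$ be the distance between the ray of $e$ and the segment $e'$.

**Definition 4.2.** A *staircase* in $[0,R]^2$ is a path in this square whose moves have length at least one and go alternately east and north. It starts on the west side with an eastward move and ends on the north side with a northward move. For $S\le R$, an *$(S,M,R)$-system* is a sequence $\Gamma_1,\dots,\Gamma_S$ of such staircases, each with $M$ moves, such that

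$$\operatorname{gap}(e,e')\ge i'-i$$

whenever $i<i'$ and the moves $e\in\Gamma_i$ and $e'\in\Gamma_{i'}$ are parallel.

We shall use the following observation twice.

(E) *Prolonging the first moves of staircases backward to the west, and their last moves to the north, does not decrease any gap between parallel moves.*

Indeed, if $e$ is a first move or $e'$ is a last move, the gap already equals the distance between the two supporting lines. Prolonging a last move does not change its ray. Finally, prolonging $e'$ beyond the west side brings it no closer to an eastward ray that starts in the square.

The next lemma iterates a tripod packing, as in the product constructions of [14, 15], and joins the pieces into staircases.

**Lemma 4.2.** *Suppose that $T(m)\ge4m$, and put $s=\lceil m/2\rceil$ and $v=\lceil T(m)/(2m)\rceil$. For every integer $l\ge0$, there is an $(s^l,M_l,R_l)$-system with*

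$$2v^l\le M_l\le8v^l,\qquad R_l\le C_m(m+1)^l.$$

*Proof.* Take a packing of size $T(m)$. Divide the triples with each given third coordinate into groups of $v$, discarding fewer than $v$ of them. Fewer than $T(m)/2$ triples are discarded, and $v\le T(m)/m$, so there are at least $s$ groups. List $s$ groups in nonincreasing order of the third coordinate, and let $K_1,\dots,K_s\subset[m]^2$ be their projections onto the first two coordinates.

By Definition 2.1, each $K_p$ is a chain that increases strictly in both coordinates. Moreover, if $p<p'$, $(a,b)\in K_p$ and $(a',b')\in K_{p'}$, then

$$b'=b\implies a'<a,\qquad a'=a\implies b'<b.\tag{4.1}$$

The path $(0,0),(1,0),(1,1)$ is a $(1,2,1)$-system. Given an $(S,M,R)$-system, put

$$J=s(v+1),\qquad H=2sS,\qquad\Pi=R+(J+1)H.$$

For every $(a,b)\in\bigcup_pK_p$, place a copy of the system in the *block* $(a\Pi,b\Pi)+[0,R]^2$.

Each chain needs $v+1$ *connectors*: one before its first block, one between each two consecutive blocks, and one after its last block. Number all connectors by $\nu\in[J]$. For connector $\nu$, let $b$ be the second index of the preceding block, or $0$ if there is none. Let $a$ be the first index of the following block, or $m+1$ if there is none. For $i\in[S]$, the $i$th track of this connector consists of an eastward move and then a northward move, on the respective lines

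$$x_2=b\Pi+R+\nu H+i,\qquad x_1=(a-1)\Pi+R+\nu H+i.$$

The new staircase $(p,i)$ starts on the west side of $[0,(m+1)\Pi]^2$ and ends on its north side. It follows alternately the $i$th tracks of the connectors of $K_p$ and the copies of $\Gamma_i$ in the blocks of $K_p$. These copies are prolonged as in (E) to meet the tracks. Since $K_p$ increases strictly, all moves go east or north and have length at least one.

Order the $sS$ new staircases lexicographically, and consider parallel moves $e,e'$ of an earlier and a later one. Moves on tracks $i<i'$ of the same connector have gap at least $i'-i$. Moves in the same block have the required gap by (E). In every other case, the gap is at least $H-S\ge sS$:

- If one of the moves belongs to a connector, the supporting lines are that far apart. The same holds for horizontal moves in blocks with different $b$, and for vertical moves in blocks with different $a$.
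- For horizontal moves in different blocks with the same $b$, (4.1) gives $a'<a$. Then $e'$ lies in $\{x_1\le(a-1)\Pi+R\}$, while the ray of $e$ lies in $\{x_1\ge(a-1)\Pi+R+H\}$.
- For vertical moves in different blocks with the same $a$, (4.1) gives $b'<b$. Then $e'$ lies in $\{x_2\le b\Pi-H+S\}$, while the ray of $e$ lies in $\{x_2\ge b\Pi\}$.

We have obtained an $(sS,\ vM+2v+2,\ (m+1)\Pi)$-system. Since $v\ge2$, the recursion $M_{l+1}=vM_l+2v+2$ gives the bounds on $M_l$. Since $s\le m$, the recursion $R_{l+1}=(m+1)(R_l+2(J+1)s^{l+1})$ gives the bound on $R_l$. □

We now join many copies of a system into one path. The copies share rows and columns in increasing and decreasing orders, as in the extremal example for the Erdős–Szekeres theorem [20].

**Lemma 4.3.** *If an $(S,M,R)$-system exists, then the plane contains a $c$-separated path with at least $cS^{5/2}M^2$ moves and diameter at most $CSMR$.*

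*Proof.* *Step 1. Refinement.* Enlarge the system by the factor $3M$. At every corner $z$ where a staircase turns from east to north, replace the part between $z-(M,0)$ and $z+(0,M)$ by $2M$ unit moves, alternately north and east. Every new move lies within distance $M$ of an old parallel move, and the same holds for their rays. Thus we have $S$ staircases in a square of side $w:=3MR$, each with $M^2+M$ moves, and

$$\operatorname{gap}(e,e')\ge3M(i'-i)-2M\ge M(i'-i)\tag{4.2}$$

for parallel moves of staircases $i<i'$.

*Step 2. Layout.* Put $\mu=\lfloor\sqrt S\rfloor$ and $\Lambda=\mu w$. For $(p,b,a)\in[\mu]^3$, translate a copy of the refined system by

$$(-12a\Lambda+2pw,\ -12b\Lambda+2pw).$$

We visit the staircases $(p,b,a,i)$ in lexicographic order. Those with a common $p$ form a *phase*, and those with a common $(p,b)$ form a *sweep*. Define

$$\begin{aligned}
X(p,b,a,i)&=-(12a+1)\Lambda-2(2p+b)w-iM,\\
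Y(p,b,a,i)&=-(12b-4)\Lambda+2(2p+a)w+iM.
\end{aligned}$$

Note that $SM\le w$. Relative to the origin $(-12a\Lambda,-12b\Lambda)$,

$$\text{the copy lies in }[0,3\Lambda]^2,\qquad X\in[-8\Lambda,-\Lambda],\qquad Y\in[4\Lambda,11\Lambda].\tag{4.3}$$

Prolong each staircase so that it starts on its line $x_1=X$ and ends on its line $x_2=Y$. Precede it by a southward move on the first line, and follow it by a westward move on the second. These *return moves* carry the index of the staircase. Within a sweep, each westward move ends on the line $x_1=X$ of the next staircase, where the next southward move begins.

Number the sweeps by $\nu\in[\mu^2]$, and put $Z_\nu=21\mu\Lambda+\nu w$. Begin sweep $\nu$ at abscissa $Z_\nu$, with an additional westward return move of index $(p,b,0,S)$ on the line $x_2=Y(p,b,0,S)$. End its last westward move at abscissa $-Z_\nu$. Join it to the next sweep by three *outer moves*: north to height $Z_\nu$, east to abscissa $Z_{\nu+1}$, and south to the start of that sweep. We count these moves as part of sweep $\nu$.

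The resulting path alternates between horizontal and vertical moves of length at least one. It has at least $\mu^3SM^2$ moves, and its diameter is at most $C\mu^2w\le CSMR$.

*Step 3. Separation.* Let $e,e'$ be parallel moves with numbers $k<j$, in phases $p\le p'$, and put $\Delta=p'-p$. We claim that

$$\operatorname{gap}(e,e')\ge c\sqrt{j-k}.\tag{4.4}$$

If both moves belong to one staircase, the gap is at least $(j-k)/2$. Otherwise, note that a staircase with its return moves has at most $3M^2$ moves, and a phase has at most $C\mu^2SM^2\le Cw^2$ moves. Hence either of the following conditions implies (4.4):

(A) The gap is at least $w\max\{1,\Delta\}$. This holds, in particular, if the gap is at least $\Lambda$.

(B) The moves have the same $(p,b,a)$ and last indices $i<i'$, and the gap is at least $M(i'-i)$.

If one of the moves is outer, the distance between the supporting lines gives (A). By (4.3), the same is true if one is a staircase move and the other a return move. It is also true for horizontal moves with $b\ne b'$ and for vertical moves with $a\ne a'$. Three cases remain.

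*Two staircase moves.* If $\Delta\ge1$, their lines are at least $(2\Delta-1)w$ apart, which gives (A). If they belong to the same copy, (4.2) and (E) give (B). Otherwise $\Delta=0$, and either they are horizontal with $a'>a$, or they are vertical with $b'>b$. By (4.3), the move $e'$ then lies at least $\Lambda$ to the west, respectively south, of the start of $e$. This gives (A).

*Two westward moves with $b=b'$.* Put $u=2\Delta+a'-a$. Their heights differ by $|2uw+(i'-i)M|$. This gives (A) if $|u|\ge\max\{1,\Delta\}$, and (B) if $u=\Delta=0$. In the remaining case, $|u|<\Delta$, so $a-a'=2\Delta-u\ge2$. By (4.3), the ray of $e$ lies in $\{x_1\le(3-12a)\Lambda\}$, while on $e'$ we have

$$x_1\ge-(12(a'+1)+8)\Lambda\ge(4-12a)\Lambda.$$

Again (A) holds.

*Two southward moves with $a=a'$.* Argue in the same way with $u=2\Delta+b'-b$. In the remaining case, $b-b'\ge2$. The ray of $e$ lies in $\{x_2\le(11-12b)\Lambda\}$, while $e'$ lies in $\{x_2\ge-12b'\Lambda\}$. This gives (A) and proves (4.4).

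Finally, let $j\ge k+2$, where $x^j$ is not the last vertex. Then $x^j$ is an endpoint of a move parallel to move $k$, whose number $j'\in\{j-1,j\}$ satisfies $j'-k\ge(j-k)/2$. By (4.4), deleting the last move leaves a $c$-separated path. □

**Theorem 4.1.** *Let $\gamma<(4\omega+1)/(2\omega+2)$. Then $N_2(\kappa)\ge\kappa^\gamma$ for all sufficiently large $\kappa$. In particular:*

(i) *$N_2(\kappa)\ge\kappa^{1.41}$ for all sufficiently large $\kappa$.*

(ii) *If $\omega=2$, then $N_2(\kappa)=\kappa^{3/2+o(1)}$.*

(iii) *If $N_2(\kappa)=O(\kappa^\theta)$ for some $\theta<3/2$, then $\omega\le\dfrac{2\theta-1}{4-2\theta}<2$.*

*Proof.* Fix $m$ with $T(m)\ge4m$. Lemmas 4.1–4.3 give, for every $l$,

$$N_2\big(C_m(sv(m+1))^l\big)\ge c\,(s^{5/2}v^2)^l.$$

Since $N_2$ is nondecreasing, it follows that $N_2(\kappa)\ge c_m\kappa^{\gamma_m}$ for large $\kappa$, where

$$\gamma_m=\frac{\frac52\log s+2\log v}{\log s+\log v+\log(m+1)}.$$

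Let $m\to\infty$ along a sequence on which $\log T(m)/\log m\to\omega$. Then $\log s/\log m\to1$ and $\log v/\log m\to\omega-1$, so $\gamma_m\to(4\omega+1)/(2\omega+2)$. Choosing $m$ with $\gamma_m>\gamma$ proves the first assertion.

By Lemma 2.1, this limit is at least $7.184/5.092>1.41$, which gives (i). Part (ii) follows with Theorem 3.1. Part (iii) follows by solving $(4\omega+1)/(2\omega+2)\le\theta$ for $\omega$. □

### 4.2. Dimension three and higher

In higher dimensions, we can place enough copies of a path so that no line parallel to an axis meets two of them. The recursion below is in the spirit of Whitney's example [21], with the added requirement that all search lines avoid the later vertices.

**Theorem 4.2.** *For all sufficiently large $\kappa$,*

$$N_3(\kappa)\ge\frac{c\,\kappa^2}{\log^2\kappa},\qquad N_n(\kappa)\ge c\,\kappa^2\quad(n\ge4).$$

*Proof.* A separated path in $\mathbb R^4$ is also one in every larger space, so let $n\in\{3,4\}$.

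Given a list of points of $\mathbb R^n$, a *mixture* is a point obtained by taking each coordinate from one of two fixed consecutive entries. Its *support* is the set of the one or two indices used. Put $B=2^{n-1}$. We construct lists $\mathcal L_l$ of $3B^l-1$ points in $[0,R_l]^n$ with the following properties.

(a) If the least index in the support of a mixture $u'$ exceeds the greatest index in the support of a mixture $u$ by $\Delta\ge1$, then $u$ and $u'$ differ by at least $\sqrt\Delta$ in at least two coordinates.

(b) Entries one or two places apart differ by at least one in every coordinate.

(c) The first entry is $0$, and all coordinates of the last entry are at least one.

Start with $\mathcal L_0=(0,\mathbf 1)$ and $R_0=1$, where $\mathbf 1=(1,\dots,1)$. Let $v_1=0,v_2,\dots,v_B$ be the vectors in $\{0,1\}^n$ with even coordinate sum. Any two of them differ in at least two coordinates. Given $\mathcal L_l$, put $H=\sqrt{3B^{l+1}}$. Concatenate the copies $\mathcal L_l+(R_l+H)v_i$, $i\in[B]$, and insert the *separator*

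$$(2R_l+(i+1)H)\mathbf 1$$

between copies $i$ and $i+1$. This defines $\mathcal L_{l+1}$, with

$$R_{l+1}=2R_l+B\sqrt{3B^{l+1}}.\tag{4.5}$$

Each coordinate of a separator differs by at least $H$ from the same coordinate of every other entry.

Property (c) is preserved. For (b), only the last entry of one copy and the first entry of the next need checking. They differ by at least $H$ in the coordinates where $v_i$ and $v_{i+1}$ differ, and by at least one in the others, by (c).

For (a), note that $\sqrt\Delta\le H$. The supports are disjoint, so $u$ and $u'$ differ by at least $H$ in every coordinate that either of them takes from a separator. This settles the case in which one of them is supported on a separator alone. Otherwise, replace each separator coordinate by the corresponding coordinate of the other entry in the support. It suffices to prove (a) for the two resulting mixtures, each of which belongs to a single copy. If the copies are different, two coordinates differ by at least $H$. If they are the same, the induction hypothesis applies, since the supports have only become smaller.

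Write $\mathcal L_l=(z_0,z_1,\dots)$, and pass from each $z_t$ to $z_{t+1}$ by changing the coordinates $1,\dots,n$ in this order. This gives a path with at least $B^l$ moves. Consecutive moves are orthogonal, and each has length at least one by (b).

Let $nt\le k<n(t+1)$ and $j\ge k+2$. Suppose first that $j\le n(t+2)$. The coordinate changed by move $k+1$ is constant on $\ell_k$, and $x^j$ takes this coordinate from an entry one or two places later than $x^k$ does. By (b),

$$\operatorname{dist}(x^j,\ell_k)\ge1\ge\sqrt{(j-k)/(2n)}.$$

If $j>n(t+2)$, then (a) applies to $x^k$ and $x^j$ with

$$\Delta\ge\lfloor j/n\rfloor-t-1\ge(j-k)/(3n).$$

At least one of the two coordinates supplied by (a) is constant on $\ell_k$. Hence the path is $(3n)^{-1/2}$-separated.

For $n=3$, we have $B=4$, and (4.5) gives $R_l\le C(l+1)2^l$. For $n=4$, we have $B=8$, and (4.5) gives $R_l\le C8^{l/2}$. Lemma 4.1 and the monotonicity of $N_n$ now yield both bounds. □
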